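# Cost-Aware Learning When Costs Are Revealed Only by Paying Them

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cost-Aware SGD samples a component in proportion to its gradient norm divided by the square root of its cost. When the component is a language-model rollout, neither quantity is known until the rollout has been generated and paid for. We study convex learning in which samples are produced step by step by a controlled process that the learner may abort. For every finite process we determine the minimax expected cost, including its exact leading constant, and the minimax error at every budget up to a universal factor. We then show that future costs need not be predicted. Variance-optimal sampling, combined with an abort rule that uses a second-moment critic and the cost already spent, is asymptotically within a factor 2 of every algorithm. No rule with this information does better. We also treat tree-structured rollouts, and processes that depend on the current parameter.

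## 1 Introduction

The usual analysis of stochastic gradient descent (SGD) counts gradient evaluations. Mohri et al. (2026) instead charge $c_i$ for the gradient of a $G_i$-Lipschitz component. They show that sampling with $p_i\propto G_i/\sqrt{c_i}$ reaches error $\epsilon$ on a domain of size $D$ at cost
$$\frac{D^2}{\epsilon^2}\Big(\frac1n\sum_iG_i\sqrt{c_i}\Big)^2.\tag{1}$$
They apply this to policy optimization, where $c_i$ is the length of a rollout and the advantage magnitude stands in for $G_i$.

Lengths and advantages are available only after generation, so this rule cannot save any generated tokens. To save them, a learner must decide during a rollout whether to finish it. It could also steer the rollout, resample a step, or grow several continuations from one prefix. We ask what the smallest possible cost is when every step is charged, and how much foresight is needed to attain it.

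Our contributions are the following.

1. **The minimax cost (§4.2, §4.6).** Every generation process has a rate $W$, given by a concave program, and its minimax expected cost is $\frac49D^2W^2/\epsilon^2-O(1)$. A truncated form of $W$ gives the minimax error at every budget within a factor 10. The lower bounds hold for all randomized algorithms, with exact gradients.
2. **Sunk-Cost SGD (§4.3–4.5).** Let $c_s$ be the cost of step $s$, and let $V_s$ be the conditional second-moment bound of the final gradient before that step. Let a rollout survive through step $t$ with probability proportional to
$$\Big(\sum_{s\le t}c_s/V_s\Big)^{-1/2}.$$
This loses at most a factor 2 on every process, and that factor is optimal. The critic $V$ needs to be accurate only on average over the steps actually paid for.
3. **Tree and on-policy rollouts (§5).** Resampling a step can reduce the cost exponentially, but evaluating several continuations of a shared prefix does not improve its leading term. When the process depends on the parameter, a small expensive region can determine the cost in high dimension.

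## 2 Related Work

**Cost-aware sampling.** Chen et al. (2023) and Mohri et al. (2026) assume that the learner chooses a component of known cost. The latter prove a lower bound for equal $G_i$ under a cost-uniformity condition, and ask for the gap to be closed. Theorem 4.3 answers the dimension-free form of this question as a special case. Paing and Jacot (2026) obtain optimal cost exponents for a known hierarchy of gradient approximations.

**Randomized truncation.** Aborting at random and reweighting the survivors is classical Russian roulette. The product of variance and cost is its standard efficiency measure (Glynn and Whitt, 1992). Rhee and Glynn (2015) optimize truncation laws that do not depend on the path. Prangle (2016) optimizes a single path-dependent decision, and Rath et al. (2022) use estimates of both remaining variance and remaining cost. For language models, Hu et al. (2026) analyze an unbiased abort gate, Li et al. (2026) study early stopping in PPO, and Nomand et al. (2026) relate the allocation of whole rollouts to the Gittins index. We know of no earlier minimax characterization of learning with abortable generation.

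**Techniques.** Theorem 4.4 adapts Weber's (1992) prevailing-charge argument for the index of Gittins (1979). The sum $\sum c_s/V_s$ and the constant 2 have analogues in non-clairvoyant scheduling with precedence constraints (Lassota et al., 2023; Jäger and Warode, 2024). For constant gradient bounds, inequality (5) is a form of the monotone Lenglart inequality (Geiss and Scheutzow, 2021). Condition (3) is of the type of Kiefer and Wolfowitz (1960). We stop SGD at a random time as in Ghadimi and Lan (2013), and hide directions as in Nemirovski and Yudin (1983) and Woodworth and Srebro (2016).

## 3 Problem Formulation

We minimize $f=\sum_z\pi_zf_z$ over the Euclidean ball $\mathcal X\subset\mathbb R^d$ of radius $D$ about the origin. Here $\pi$ is a probability vector, and each $f_z:\mathbb R^d\to\mathbb R$ is convex and $G_z$-Lipschitz. Put $u_z=\pi_zG_z$, and assume some $u_z>0$.

The components $z$ are the leaves of a finite tree with root $o$. Each internal node $v$ has a cost $c_v>0$ and finitely many actions. Taking action $a$ costs $c_v$ and produces a random child with law $P_{v,a}$. Every child has positive probability under some action.

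We write $v\prec w$ for strict ancestry, $w^-$ for the parent of $w$, and $P_{v,a}h=\sum_wP_{v,a}(w)h_w$. The length of a leaf is $\ell_z=\sum_{v\prec z}c_v$.

We consider two kinds of access.

- **Sequential.** The learner starts rollouts at the root and advances them step by step. It may abort, pause or interleave them. A rollout reaching $z$ buys one oracle call, which returns the value and a subgradient of $f_z$ at a chosen $x\in\mathcal X$.
- **Branching.** The learner works in rounds, each starting from the root. It may act repeatedly at any internal node reached in the current round. The round ends with one oracle call, which evaluates all leaves reached at one chosen $x\in\mathcal X$.

In *free generation*, every node has one action and $\pi$ is the law of the resulting leaf. Under *full control*, every child can be chosen with certainty. Full control contains the model of Mohri et al.: give the root a cost $c_0<\min_ic_i$, and give its $i$-th child cost $c_i-c_0$ and a single leaf. Choosing a prompt and then sampling a response is an intermediate case.

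Let $\mathrm{Err}(B)$ be the minimax value of $\mathbb E f(\hat x)-\min_{\mathcal X}f$ over randomized algorithms with expected cost at most $B$ on every instance, with the supremum taken over $d$. These algorithms know everything except the losses and the outcomes of future steps. Let $\mathcal K(\epsilon)=\inf\{B:\mathrm{Err}(B)\le\epsilon\}$.

## 4 Sunk-Cost SGD

### 4.1 Cost Analysis

A *sampler* uses one rollout, or one round, and delivers at most one leaf. If it delivers $z$ with probability $p_z$ and has expected cost $C$, define
$$S=\sum_{z:u_z>0}u_z^2/p_z,\qquad J=SC.$$

**Lemma 4.1.** Given a sampler with $J<\infty$ and any $B>0$, SGD attains expected error at most $\frac23D\sqrt{J/B}$ at expected cost at most $B$.

*Proof.* Choose an integer $T$ with $\theta=3B/(TC)\le1$. For $1\le t\le T$, put $\omega_t=\frac{2(T+1-t)}{T(T+1)}$. Then
$$\sum_t\omega_t=1,\qquad \sum_t\omega_t^2\le\frac4{3T},\qquad \sum_t(t-1)\omega_t\le\frac T3.$$
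At iteration $t$, run the sampler with probability $\theta$. If it delivers $z$, let $\hat g_t$ be the returned subgradient at $x_t$ multiplied by $\pi_z/(\theta p_z)$. Otherwise let $\hat g_t=0$. This estimate is unbiased and has second moment at most $S/\theta$.

Starting from $x_1=0$, set $x_{t+1}=\Pi_{\mathcal X}(x_t-\eta\omega_t\hat g_t)$. Expanding $\|x_{t+1}-x^*\|^2$ and summing gives
$$\sum_t\omega_t\,\mathbb E[f(x_t)-f(x^*)]\le\frac{D^2}{2\eta}+\frac{2\eta S}{3\theta T}.$$
For the best $\eta$, the right side equals $\frac23D\sqrt{J/B}$. Draw $\tau\sim\omega$ in advance, run $\tau-1$ iterations and output $x_\tau$. The expected cost is at most $\theta CT/3=B$. ∎

### 4.2 Derivation of the Minimax Cost

A *price* is a function $h\ge0$ on the nodes such that
$$h_o=0,\qquad P_{v,a}h\le h_v+c_v\quad\text{for all }v,a.$$
Under branching access we also require $\lambda_w:=h_w-h_{w^-}\ge0$ for every $w\ne o$. In either model, the prices form a compact polytope $\mathcal H$.

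**Lemma 4.2.** Fix a price and any strategy. Under sequential access, the expected sum of $h_z$ over completed rollouts is at most the expected cost. Under branching access, the same holds for the sum over rounds of $\sum_{w\text{ reached}}\lambda_w$.

*Proof.* In the first case, track the sum of $h$ at the last nodes of all rollouts begun. In the second, add $\lambda_w$ whenever a step produces $w$. The tracked quantity is nonnegative, and each step raises it in conditional expectation by at most the step's cost. Apply this to the first $N$ steps and let $N\to\infty$. ∎

Define
$$W=\max_{h\in\mathcal H}\sum_zu_z\sqrt{h_z},\qquad \mathcal E(B)=\max_{h\in\mathcal H}\sum_zu_z\min\{1,\sqrt{h_z/B}\}.$$

**Theorem 4.3 (Minimax cost).** Fix any tree and either access model. Let $K_\epsilon=\frac49D^2W^2/\epsilon^2$.

(a) There is a constant $B_0$, independent of $\epsilon$ and $D$, such that
$$K_\epsilon-B_0\le\mathcal K(\epsilon)\le K_\epsilon .$$

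(b) For every $B>0$,
$$\tfrac15D\,\mathcal E(B)\le\mathrm{Err}(B)\le2D\,\mathcal E(B).$$

(c) Under sequential access, $\mathcal K(\epsilon)\ge K_\epsilon-2\sqrt{K_\epsilon\bar h}$, where $\bar h=\max_zh_z$ for a price attaining $W$.

The constant $B_0$ can grow with the number of nodes. Parts (b) and (c) do not involve that number.

*Proof of the upper bounds.* Fix a positive vector $p$ on the leaves. Let $S(p)=\sum_zu_z^2/p_z$ and $C(p)=\max_{h\in\mathcal H}\sum_zp_zh_z$. We first build a sampler with delivery probabilities $\theta p$ and cost $\theta C(p)$, for some $\theta>0$.

Given rates $y_{v,a}\ge0$, let $r_w=\sum_ay_{w^-,a}P_{w^-,a}(w)$. Minimize $\sum_{v,a}c_vy_{v,a}$ subject to the following constraints.

*Sequential access.* Require $\sum_ay_{v,a}\le r_v$ at internal nodes $v\ne o$, and $p_z\le r_z$ at leaves. The dual feasible set is $\mathcal H$, so the optimum is $C(p)$. For small $\theta$, start with action $a$ with probability $\theta y_{o,a}$. At a later internal node $v$, take action $a$ with probability $y_{v,a}/r_v$, and otherwise abort. Deliver a reached leaf with probability $p_z/r_z$. By induction, action $a$ is taken at $v$ with probability $\theta y_{v,a}$.

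*Branching access.* Put $p_w=\sum_{z\succeq w}p_z$, and require $p_w\le r_w$ for $w\ne o$. The dual maximizes $\sum_wp_w\lambda_w$ subject to $\lambda\ge0$ and $P_{v,a}\lambda\le c_v$. The optimum is therefore again $C(p)$. At $v$, repeatedly choose $a$ in proportion to $y_{v,a}$, and accept the resulting child $w$ with probability $p_w/r_w$. The accepted child has law $p_w/p_v$, and the expected number of trials is $\sum_ay_{v,a}/p_v$. This gives $\theta=1/p_o$.

By Sion's (1958) theorem, infimum and maximum commute for a continuous function that is convex in the first variable and linear in the second, when both domains are convex and the second is compact. Hence
$$\inf_p\,[S(p)+C(p)]=\max_{h\in\mathcal H}\sum_z\inf_{p_z>0}\Big(\frac{u_z^2}{p_z}+p_zh_z\Big)=2W.$$
It follows that $\inf J\le W^2$. Conversely, Lemma 4.2 and Cauchy–Schwarz give $J\ge(\sum_zu_z\sqrt{h_z})^2$ for every sampler and price. Thus
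$$\inf_{\text{samplers}}J=W^2,\tag{2}$$
and Lemma 4.1 gives the upper bound in (a).

For (b), apply Lemma 4.1 to $\sum_z\pi_zk_zf_z$, where $k_z\in[0,1]$. The omitted part is $\sum_zu_z(1-k_z)$-Lipschitz. The error for $f$ is therefore at most $2D\Psi(p,k)$, where
$$\Psi(p,k)=\sum_zu_z(1-k_z)+\frac12\sum_z\frac{u_z^2k_z^2}{p_z}+\frac{C(p)}{2B}.$$
The same exchange, followed by minimization over $p_z$ and then $k_z$, gives $\inf\Psi=\mathcal E(B)$. ∎

The lower bounds are proved in §4.6.

For a *behavior policy*, which chooses actions at random and never aborts, let $\mu_v$ be the probability of visiting $v$. Set $Y_z=(u_z/\mu_z)^2$, with $Y_z=0$ when $u_z=0$. In free generation, $Y_z=G_z^2$.

Suppose every node has one action, so that $\mu$ is fixed. For a set $R$ of internal nodes, put $c(R)=\sum_{v\in R}\mu_vc_v$ and $Y(R)=\sum_{z^-\in R}\mu_zY_z$. The *Gittins index* $\gamma_v$ is the maximum of $Y(R)/c(R)$ over connected sets $R$ with top node $v$. Let $\underline\gamma_v=\min_{w\preceq v}\gamma_w$.

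**Theorem 4.4 (Optimal abort rule).** With sequential access and one action per node,
$$W=\sum_v\mu_vc_v\sqrt{\underline\gamma_v}.$$
The sampler that continues at $v\ne o$ with probability $\sqrt{\underline\gamma_v/\underline\gamma_{v^-}}$ has $J=W^2$.

We defer the proof to Appendix A.1.

### 4.3 The Sunk-Cost Rule

The index depends on future costs and on the times at which information will arrive. We now dispense with both, for sequential access with arbitrary actions.

Let $\mu$ be a behavior policy minimizing $\sum_{u_z>0}u_z^2/\mu_z$. Such a policy exists by compactness and lower semicontinuity, and it does not depend on the costs. Call a node *live* if some leaf at or below it has $u_z>0$. The policy visits every live node with positive probability.

Define the *critic* by $V_v=\mathbb E_\mu[Y\mid v]$ at live nodes and $V_v=0$ elsewhere. Along live paths, put
$$A_v=\sum_{w\prec v}\frac{c_w}{V_w},\qquad A_v^+=A_v+\frac{c_v}{V_v}.$$

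> **Sunk-cost sampler.** Follow $\mu$. At each internal node $v\ne o$, abort if $V_v=0$. Otherwise continue with probability $\sqrt{A_v/A_v^+}$.

Sunk-Cost SGD is the method of Lemma 4.1 with this sampler.

**Theorem 4.5 (Foresight is worth a factor 2).** On every tree, the sunk-cost sampler satisfies $J\le2W^2$. Sunk-Cost SGD therefore reaches error $\epsilon$ at expected cost at most
$$2K_\epsilon\le2\mathcal K(\epsilon)+2B_0.$$
No abort rule that uses only the costs and critic values encountered so far guarantees $J\le\kappa W^2$ on all trees for a constant $\kappa<2$.

*Proof.* We first show that
$$P_{v,a}V\le V_v\quad\text{for all }v,a.\tag{3}$$
This is immediate when $v$ is not live. Otherwise, modify the policy at $v$ by taking action $a$ with probability $t$ and following $\mu$ with probability $1-t$. The leaves below a live child $w$ contribute $\mu_wV_w$ to the minimized sum. Their probabilities are multiplied by $1+t(\mu_vP_{v,a}(w)/\mu_w-1)$. The derivative of the sum at $t=0$ is therefore $\mu_v(V_v-P_{v,a}V)$, and optimality makes it nonnegative.

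Set $h_v=V_vA_v$ at live nodes and $h_v=0$ elsewhere. At a live internal node, (3) gives
$$P_{v,a}h=A_v^+\,P_{v,a}V\le A_v^+V_v=h_v+c_v.$$
So $h$ is a price. Since $u_z=\mu_z\sqrt{Y_z}$,
$$\Sigma:=\sum_z\mu_zY_z\sqrt{A_z}=\sum_zu_z\sqrt{h_z}\le W.$$
Here and in the next two displays, sums run over live nodes.

The continuation probabilities telescope. With $\theta=\sqrt{A_o^+}$, the sampler acts at $v$ with probability $\theta\mu_v/\sqrt{A_v^+}$ and delivers $z$ with probability $\theta\mu_z/\sqrt{A_z}$. Thus $S=\Sigma/\theta$.

For any numbers $\xi_v$ on the internal nodes, the definition of $V$ gives
$$\sum_v\mu_vV_v\xi_v=\sum_z\mu_zY_z\sum_{v\prec z}\xi_v.\tag{4}$$
Use $c_v=V_v(A_v^+-A_v)$ and the inequality $(b-a)/\sqrt b\le2(\sqrt b-\sqrt a)$ for $0\le a<b$. Then
$$\frac C\theta=\sum_z\mu_zY_z\sum_{v\prec z}\frac{A_v^+-A_v}{\sqrt{A_v^+}}\le2\Sigma.$$
Consequently $J\le2\Sigma^2\le2W^2$.

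For the last assertion, take free generation with unit costs and $G\equiv1$. The critic is constant, so a rule is described by the probabilities $q_t$ of surviving through step $t$. Put $Q_t=\sum_{s\le t}q_s$, and suppose the rule guarantees $\kappa<2$.

If the length is always $t$, then $W^2=t$ and $J\ge Q_t/q_t$. Hence $Q_t\ge(1+\frac1{\kappa t})Q_{t-1}$, which gives $Q_t=\Omega(t^{1/\kappa})$. Now let the length be $t$ with probability $t^{-1/2}$ and 1 otherwise. By (2) and the first assertion, $W^2\le2(\mathbb E\sqrt\ell)^2\le8$. But the rule has $J\ge Q_t/(q_1\sqrt t)\to\infty$, a contradiction. ∎

### 4.4 Cost-Improvement over Baselines

**Full control.** The largest price is the accumulated cost, so $W=\sum_zu_z\sqrt{\ell_z}$ in both access models. This is the sum appearing in (1). In the model of Mohri et al., Theorem 4.3(b) reads
$$\mathrm{Err}(B)\asymp\frac Dn\sum_iG_i\min\{1,\sqrt{c_i/B}\}$$
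for all costs, Lipschitz constants and budgets.

The policy $\mu_z\propto u_z$ is their variance baseline, which they show can be exponentially worse than (1). Its critic is constant. If each step survives with overall probability proportional to the inverse square root of the accumulated cost, this baseline comes within a factor 2 of the optimal sampler.

**Unknown lengths.** In free generation with $G\equiv1$, the proof of Theorem 4.5 gives
$$(\mathbb E\sqrt\ell)^2\le W^2\le2(\mathbb E\sqrt\ell)^2.\tag{5}$$
The constant 2 cannot be improved, even with a known length distribution and branching access. To see this, take a path with unit costs and one leaf at each step, with $\Pr(\ell\ge t)=t^{-1/2}$ for $t\le H$. For $t<H$, the conditional probability of finishing at step $t$ is at most $1/(2t)$. Assigning $2t$ to that leaf and zero to all other nodes is therefore a price in both models. So $W\ge\sqrt2(\mathbb E\sqrt\ell-1)$, while $\mathbb E\sqrt\ell\to\infty$ with $H$.

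**Predicting the length.** Keep $G\equiv1$, and let $\ell=H$ with probability $H^{-1/2}$ and $\ell=1$ otherwise. Completing every rollout gives $J\ge\sqrt H$. Using survival probabilities proportional to $\mathbb E[\ell\mid v]^{-1/2}$ gives $J=\Omega(H^{1/4})$, even with exact predictions. The sunk-cost rule gives $J\le8$.

### 4.5 Proxy Sub-Optimality

Keep $\mu$, but run the rule with any positive proxy $\hat V$. The gradient estimate remains unbiased. Let $\nu_v$ be the fraction of this sampler's expected cost spent at $v$, and define
$$\delta=\sum_v\nu_v\,\big|V_v/\hat V_v-1\big|.$$

**Theorem 4.6.** If $\delta<1/2$, then $J\le2W^2/(1-2\delta)^2$.

The bound has no dependence on the horizon. We defer the proof to Appendix A.2.

### 4.6 Lower Bound

The following lemma converts prices into hard instances. Its proof is in Appendix B.

**Lemma 4.7.** Let $Z_1,\dots,Z_m$ be sets of leaves with weights $\beta_j>0$. Put $\Lambda_z=\sum_{j:z\in Z_j}\beta_j$, and let $N_j$ count the oracle calls that involve a leaf of $Z_j$. Suppose an algorithm satisfies $\mathbb E\sum_j\beta_jN_j\le B'$ on every instance. Then its worst-case expected error is at least
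$$\frac23\,\frac{D\sum_zu_z\sqrt{\Lambda_z}}{\sqrt{B'+\sum_j\beta_j}}-o(1)$$
as $d\to\infty$, uniformly over such algorithms.

*Proof of the lower bounds in Theorem 4.3.* Consider an algorithm with budget $B$. We omit empty sets and zero weights throughout.

(a) Let $h$ attain $W$. For sequential access, use the singletons $\{z\}$ with weights $h_z$. For branching access, use the sets $\{z:z\succeq w\}$ with weights $\lambda_w$. In both cases $\Lambda_z=h_z$, and Lemma 4.2 allows $B'=B$. Take $B_0=\sum_j\beta_j$.

(b) Let $h$ attain $\mathcal E(B)$. Use $\beta_j=2^{-j}B$ for $j\ge0$, with $Z_0=\{z:h_z\ge B\}$ and $Z_j=\{z:\beta_j\le h_z<2\beta_j\}$ for $j\ge1$. The weights involved in one call sum to at most twice the largest price of an evaluated leaf. Lemma 4.2 therefore allows $B'=2B$. Also $\sum_j\beta_j\le2B$ and $\Lambda_z\ge\frac12\min\{h_z,B\}$. The resulting bound is $D\mathcal E(B)/(3\sqrt2)$.

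(c) Let $h$ attain $W$ and let $\alpha>0$. For $j\ge1$, use $\beta_j=\bar h(1+\alpha)^{-j}$ and $Z_j=\{z:\beta_j<h_z\le(1+\alpha)\beta_j\}$. Here $B'=B$ and $\sum_j\beta_j\le\bar h/\alpha$. Error $\epsilon$ thus requires $B+\bar h/\alpha\ge K_\epsilon/(1+\alpha)\ge(1-\alpha)K_\epsilon$. Take $\alpha=\sqrt{\bar h/K_\epsilon}$. ∎

**Remark (Reusing samples).** Suppose each completed rollout draws a fresh convex $G_z$-Lipschitz loss with mean $f_z$. The upper bounds are unchanged. Under sequential access, the lower bound in (b) then holds with constant $1/6$ in dimension one, even if every sampled loss can be reused for free.

Let $h$ attain $\mathcal E(B)$. Use losses $\sigma G_zx$, where $\sigma\in\{-1,1\}$ has mean $\pm\frac14\min\{1,\sqrt{h_z/B}\}$ under the two hypotheses. One sample contributes KL divergence at most $h_z/(6B)$. By the chain rule and Lemma 4.2, the total is at most $1/6$, so the total variation distance is below $0.3$. The two objectives are $\pm\mathcal E(B)x/4$. One of them therefore has expected error at least $0.7D\mathcal E(B)/4$.

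## 5 Tree and On-Policy Rollouts

### 5.1 Tree Rollouts

The upper bound in Theorem 4.3 uses only one leaf per round. Evaluating several leaves with a shared prefix therefore cannot improve the leading minimax cost.

Resampling can improve it greatly. Suppose the only leaf with $u_z>0$ requires passing $H$ fair coin flips of unit cost, and any failure ends the rollout. Its largest price is $2^{H+1}-2$ under sequential access and $2H$ under branching access.

Future costs are again unnecessary. Let $U_v=\sum_{z\succeq v}u_z$. In free generation, this is the probability of the prefix times the first-moment critic $\mathbb E[G\mid v]$.

**Theorem 5.1.** Under branching access, there is a sampler with $J\le2W^2$ that uses only the costs and action laws at visited nodes and the values of $U$ at their children.

*Proof.* Start with $h_o=0$. At a live internal node $v$, choose increments $\lambda\ge0$ for its children to maximize
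$$\sum_wU_w\sqrt{h_v+\lambda_w}\qquad\text{subject to}\qquad P_{v,a}\lambda\le c_v\ \text{ for all }a.$$
Set $h_w=h_v+\lambda_w$, with zero increments at nodes that are not live. This defines a price. It is positive at live nodes other than the root, because the square root has infinite derivative at zero.

Put $\rho_w=U_w/\sqrt{h_w}$ for live children and $\rho_w=0$ for the others. By first-order optimality, $\lambda$ also maximizes $\sum_w\rho_w\lambda'_w$ over feasible $\lambda'$. Linear programming duality gives $y_a\ge0$ such that
$$r_w:=\sum_ay_aP_{v,a}(w)\ge\rho_w,\qquad c_v\sum_ay_a=\sum_w\rho_w\lambda_w.$$
At $v\ne o$, continue with probability $\sum_w\rho_w/\rho_v$, which is at most 1 because $h_w\ge h_v$. Then choose a child by rejection sampling as in §4.2, accepting $w$ with probability $\rho_w/r_w$.

Each node $w\ne o$ is accepted with probability $\theta\rho_w$, for a common $\theta$. With $\Sigma=\sum_zu_z\sqrt{h_z}\le W$, we obtain $S=\Sigma/\theta$ and
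$$\frac C\theta=\sum_{w\ne o}\rho_w\lambda_w=\sum_{z:u_z>0}u_z\sum_{o\prec w\preceq z}\frac{\lambda_w}{\sqrt{h_w}}\le2\Sigma.\qquad∎$$

### 5.2 On-Policy Rollouts

Now let the whole tree, including $\pi$ and $G$, depend on a point $x$ chosen before the rollout starts. Access is sequential. A leaf returns only a random vector $g_z$, where $\mathbb E\|g_z\|^2\le G_z^2$ and $\sum_z\pi_z\mathbb Eg_z\in\partial f(x)$ for a convex $f$. Assume that, at every $x$, all step costs are at least 1 and $\sum_zu_z\ge L>0$.

**Theorem 5.2.** (a) If every tree has rate at most $\bar W$, Sunk-Cost SGD attains error $\frac23D\bar W\sqrt{2/B}$ at expected cost at most $B$.

(b) Suppose the tree is constant on a ball of radius $r$ in $\mathcal X$ whose center has norm at most $D/2$. Let $\mathcal E_0$ be the function $\mathcal E$ for that tree. If $D\mathcal E_0(B)\le Lr$ and $d$ is sufficiently large in terms of $B$ and $D/r$, every algorithm with budget $B$ has worst-case expected error at least $D\mathcal E_0(B)/16$.

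For large $B$, the quantity $\sqrt B\,\mathcal E_0(B)$ equals the rate of that tree. So if the largest rate occurs on even a small such ball, (a) is optimal up to a constant in high dimension, however cheap the other trees are. We defer the proof to Appendix A.3.

## 6 Conclusion

When samples must be generated before their costs are known, the optimal cost still has the form (1), with lengths replaced by the least favorable prices. A simple abort rule comes within a factor 2 of that cost. It needs a forecast of gradient size and no forecast of remaining length.

**Future Directions.** Our guarantees concern worst-case convex losses, and we have not evaluated the rule experimentally. Group-normalized advantages couple the rollouts of a prompt and need a separate analysis. It also remains open to characterize parameter-dependent costs in moderate dimension.

## A Proofs

### A.1 Optimal abort rule (Theorem 4.4)

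Call an internal node $v$ a *record* if it is the root or if $\gamma_v<\underline\gamma_{v^-}$. Its block $R_v$ consists of the internal nodes $w\succeq v$ for which all indices on the path from $v$ to $w$ are at least $\gamma_v$. The blocks partition the internal nodes, and $\underline\gamma=\gamma_v$ on $R_v$.

We claim that $Y(R_v)=\gamma_vc(R_v)$. Let $\Pi_w$ be the maximum of $Y(R)-\gamma_vc(R)$ over connected sets with top node $w$. Then $\Pi_v=0$, and $\Pi_w\ge0$ exactly when $\gamma_w\ge\gamma_v$. By backward induction, a maximizer at $v$ is obtained by including an internal child exactly when its value of $\Pi$ is nonnegative. That maximizer is $R_v$, which proves the claim.

Summing over blocks gives
$$X:=\sum_v\mu_vc_v\sqrt{\underline\gamma_v}=\sum_{z:u_z>0}\frac{\mu_zY_z}{\sqrt{\underline\gamma_{z^-}}}.$$
The stated sampler therefore has $J=X^2$.

Any other sampler acts at $v$ with probability $\mu_vq_v$, where $q$ is nonincreasing along paths, and satisfies $p_z\le\mu_zq_{z^-}$. Each nonempty set $R=\{w\in R_v:q_w>s\}$ is connected with top node $v$, so $Y(R)\le\gamma_vc(R)$. Integrating over $s$ and summing over blocks with positive index gives
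$$C\ge\sum_{z:u_z>0}\frac{\mu_zY_zq_{z^-}}{\underline\gamma_{z^-}}.$$
Also $S\ge\sum_{u_z>0}\mu_zY_z/q_{z^-}$. Cauchy–Schwarz gives $J\ge X^2$, and (2) gives $X=W$. ∎

### A.2 Proxy sub-optimality (Theorem 4.6)

Define $\hat A$ from $\hat V$, and put $q_v=(\hat A_v^+)^{-1/2}$. The normalizing factor cancels in $J$, so we may write
$$S=\sum_z\mu_zY_z\sqrt{\hat A_z},\qquad C=\sum_v\mu_vc_vq_v.$$
Split $\delta=\delta_++\delta_-$ according to the positive and negative parts of $V/\hat V-1$. Identity (4) and the telescoping inequality used in Theorem 4.5 give
$$(1-\delta_-)C\le\sum_v\mu_vc_vq_vV_v/\hat V_v\le2S.$$

Let $A'_w=\sum_{v\prec w}c_v/\max\{V_v,\hat V_v\}$. By (3), $VA'$ is a price, so $W\ge\sum_z\mu_zY_z\sqrt{A'_z}$. At a live leaf,
$$\sqrt{\hat A_z}-\sqrt{A'_z}\le\frac{\hat A_z-A'_z}{\sqrt{\hat A_z}}\le\sum_{v\prec z}c_vq_v\Big(\frac1{\hat V_v}-\frac1{V_v}\Big)_+.$$
Applying (4) again gives $S\le W+\delta_+C$. Together, the two bounds imply $C\le2W/(1-2\delta)$ and $S\le W/(1-2\delta)$. ∎

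### A.3 On-policy rollouts (Theorem 5.2)

(a) In each tree, $\bar W\ge\Sigma\ge\sqrt{V_oc_o}$, and hence $\sqrt{A_o^+}\ge1/\bar W$. Start the sunk-cost sampler with probability $1/(\bar W\sqrt{A_o^+})$. Then $S\le\bar W^2$ and $C\le2$ at every $x$. The proof of Lemma 4.1 needs only these uniform bounds.

(b) Translate the center of the ball to the origin. Let $h$ attain $\mathcal E_0(B)$, put $m=\mathcal E_0(B)/4$, and draw a uniform unit vector $e$. Let $K$ be the convex hull of the point $De/2$ and the ball of radius $r/2$. Define
$$f(x)=\max\{-m\langle e,x\rangle,\ L\operatorname{dist}(x,K)-mD/2\}.$$
This function is convex, and it equals $-mD/2$ at the feasible point $De/2$. The hypothesis gives $mD\le Lr/4$, and in particular $m\le L$.

The oracle has two cases.

- If $\|x\|\le r$ and the first piece is strictly larger, leaf $z$ returns $-G_ze/\sqrt{\beta_z}$ with probability $\beta_z=\frac1{16}\min\{1,h_z/B\}$, and zero otherwise. Call the first outcome a *disclosure*. The weighted mean is $-me$.
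- Otherwise, choose a subgradient $g$ of an active piece, preferring the second. Leaf $z$ returns $G_zg/\sum_{z'}u_{z'}$.

Both cases satisfy the oracle assumptions.

Let $\zeta=\min\{r^2/(2D),D/6\}$, and call $x$ *uninformed* if $|\langle e,x\rangle|\le\zeta$. If $x$ is uninformed and $\|x\|>r/2$, then $\langle x/\|x\|,De/2\rangle\le r/2$. Its projection on $K$ is therefore $rx/(2\|x\|)$. At uninformed points, the first piece is strictly larger when $\|x\|\le r/2$, and the second is strictly larger when $\|x\|>r$. Apart from disclosures, the answer is thus either $0$ or $G_zLx/(\|x\|\sum_{z'}u_{z'})$. Neither value depends on $e$.

By Lemma 4.2, a disclosure occurs with probability at most $1/16$. By Markov's inequality, the algorithm takes more than $N=\lceil16B\rceil$ steps with probability at most $1/16$.

Fix the randomness of the algorithm and of the transitions. Following both possible answers at each call, for at most $N$ steps, produces at most $(N+1)2^N$ query points and outputs. This set is independent of $e$. By Chebyshev's inequality and a union bound, all its points are uninformed with probability at least $7/8$ when $d$ is large.

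With probability at least $3/4$, the actual run stays within this set and its output is uninformed. Its error is then at least $m(D/2-\zeta)\ge mD/3$. The expected error is at least $mD/4=D\mathcal E_0(B)/16$. ∎

## B Lower Bound

We prove Lemma 4.7. Put $\Omega=\sum_zu_z\sqrt{\Lambda_z}$ and $Q=B'+\sum_j\beta_j$. We may assume $\Omega>0$.

**Step 1: The instance.** Define
$$b_j=\sqrt{\beta_j}\sum_{z\in Z_j}\frac{u_z}{\sqrt{\Lambda_z}},\qquad M_j=\frac{3Qb_j}{\Omega\sqrt{\beta_j}},\qquad\kappa=\frac{D\Omega}{3Q^{3/2}}.$$
Then $\sum_jb_j\sqrt{\beta_j}=\Omega$ and $\sum_j\beta_jM_j=3Q$.

For each $j$ and each integer $1\le t<M_j$, reserve a separate block of $k$ coordinates. Draw an independent uniform unit vector $e_{j,t}$ in that block. Set
$$\Delta_{j,t}=\frac{\kappa\beta_j}{b_j}(M_j-t),\qquad\phi_j(x)=\max\Big\{0,\ \max_{1\le t<M_j}\big(\Delta_{j,t}-\langle e_{j,t},x\rangle\big)\Big\}.$$
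If $M_j\le1$, then $\phi_j=0$. Let $f_z=0$ when $\Lambda_z=0$, and otherwise let
$$f_z=\frac{G_z}{\sqrt{\Lambda_z}}\sum_{j:z\in Z_j}\sqrt{\beta_j}\,\phi_j.$$
The functions $\phi_j$ are convex and 1-Lipschitz, and they use disjoint coordinates. Hence $f_z$ is convex and $G_z$-Lipschitz, and $f=\sum_jb_j\phi_j$. The oracle differentiates the first active piece of each $\phi_j$.

**Step 2: The minimum.** The point $x^*=\sum_{j,t}\Delta_{j,t}e_{j,t}$ has $f(x^*)=0$. Since $\sum_{1\le t<M}(M-t)^2\le M^3/3$,
$$\|x^*\|^2\le\sum_{j:b_j>0}\frac{\kappa^2\beta_j^2M_j^3}{3b_j^2}=\frac{9\kappa^2Q^3}{\Omega^2}=D^2.$$
Thus $\min_{\mathcal X}f=0$.

**Step 3: Each call reveals at most one direction of each $\phi_j$.** Fix $j$ with $M_j>1$, and fix $0<\zeta<\kappa\beta_j/(2b_j)$. Consider a modified run with the same randomness. In that run, the $s$-th call involving $Z_j$ is answered after deleting the pieces $t>s$ from $\phi_j$.

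Let $x^{(s)}$ be the point of that call. If there is no such call, let it be the output, or zero if the run never stops. The point $x^{(s)}$ is independent of $e_{j,t}$ for $t\ge s$. By Chebyshev's inequality, with probability at least $1-M_j^2D^2/(k\zeta^2)$,
$$|\langle e_{j,t},x^{(s)}\rangle|\le\zeta\qquad\text{for all }s\le t<M_j.$$
On this event, every deleted piece is strictly below piece $s$ at $x^{(s)}$. By induction, the modified run coincides with the true one.

If $N_j+1<M_j$, the output is $x^{(N_j+1)}$, so $\phi_j(\hat x)\ge\Delta_{j,N_j+1}-\zeta$. Since $\phi_j\ge0$, on this event we have in all cases
$$b_j\phi_j(\hat x)\ge\kappa\beta_j(M_j-1-N_j)_+-b_j\zeta.$$
For $M_j\le1$, the same inequality holds trivially.

**Step 4: Summing the bounds.** Take $\zeta=k^{-1/4}$ and let $k\to\infty$. The right side above is bounded, so the exceptional events contribute $o(1)$. Therefore
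$$\mathbb Ef(\hat x)\ge\kappa\sum_j\beta_j(M_j-1-\mathbb EN_j)-o(1)\ge\kappa(3Q-Q)-o(1)=\frac23\frac{D\Omega}{\sqrt Q}-o(1).$$
Some realization of the vectors $e_{j,t}$ has at least this expected error. ∎
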